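# Aligning with a Population without Learning Its Members: Contextual RLHF with Sublinear Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-rank contextual preference model of Lee, Sun and Liu (2024) was proposed for two tasks: personalizing answers, and choosing one policy for a target population that differs from the annotators. Its guarantee for both tasks requires about $r(d_x+d_\phi)$ comparisons, where $d_x$ and $d_\phi$ are the dimensions of the user context and of the query-answer feature, and $r$ is the rank. We show that the second task is polynomially cheaper than the first. For sub-Gaussian contexts, a known design distribution, and fixed rank and accuracy, its sample complexity is $d_\phi+\sqrt{d_xd_\phi}$ up to logarithmic factors. This can be far below $d_x$, where personalization is impossible. For bounded query-answer features we find the exact minimax rate, $n^{-1/2}+\sqrt{d_x}/n$. This is also the minimax rate for a linear functional in logistic regression with a known sub-Gaussian design, with no sparsity, Gaussianity or independence of coordinates. Our algorithm runs gradient descent on the means of random matrices that are individually almost pure noise.

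***Keywords:*** Distribution Shift, Heterogeneous Preferences, Low-rankness, Minimax Rates, Sublinear Sample Size

## 1 Introduction

Reinforcement learning from human feedback (RLHF) often ends with one policy that serves many people. A natural goal for that policy is a high average reward. Pairwise comparisons do not reveal this average directly. Under the Bradley-Terry-Luce (BTL) model, a user with reward difference $t$ prefers the first answer with probability $\sigma(t)=1/(1+e^{-t})$. Pooling users reveals the average of $\sigma(t)$, which does not determine the average of $t$. With one anonymous comparison per user, more data cannot close this gap (Siththaranjan et al., 2024; Gölz et al., 2025).

Lee, Sun and Liu (2024) record a context $x\in\mathbb R^{d_x}$ for each annotator and model the reward as $x^\top\Theta^*\phi(s,a)$, with $\Theta^*$ of rank $r$. They pose two problems. In **personalization**, the deployed policy sees $x$. In **distribution shift**, it does not, and it must serve a target population on average. They solve both by estimating $\Theta^*$, and obtain a sub-optimality gap of order $\sqrt{r(d_x+d_\phi)/n}$ times a coverage coefficient.

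Must we learn what individual users want in order to learn what the population wants? There is a reason to think so. The pooling bias depends on the whole distribution of individual rewards, which for non-Gaussian contexts depends on the directions of $\Theta^*$. These directions cannot be estimated when $n\ll d_x$.

We show that the answer is no. Our algorithm, Pessimism after Descent in the Mean (PDM), has three components.

1. **Estimating the query-answer subspace.** We estimate only right singular directions, which takes about $r(d_\phi+\sqrt{d_xd_\phi})$ comparisons.
2. **Descending in the mean.** We represent each gradient iterate by a random matrix whose expectation is that iterate. Independent copies give an unbiased polynomial approximation of the next gradient.
3. **Deriving the pessimistic policy.** We project the last random matrix on the mean contexts of the target population, which removes almost all of its noise.

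In theory, PDM attains any fixed accuracy with $\tilde O(d_\phi+\sqrt{d_xd_\phi})$ comparisons at fixed rank (Theorem 1). A Newton refinement attains the rate $n^{-1/2}+\sqrt{d_x}/n$ for bounded query-answer features (Theorem 2). Theorem 3 gives matching lower bounds. It also shows that order $d_x$ comparisons are necessary if we wish to personalize, or if the context distribution is unknown.

The main difficulty is that the logits of our random iterates have noise of order at least $\sqrt{d_x/n}$, which diverges. We therefore track the Frobenius norm of the noise *covariance*, which is of order $\sqrt{d_x}/n$. We prove that a nonlinear gradient step increases this quantity by only a constant factor.

### 1.1 Related Work

- **RLHF with Heterogeneous Users:** Zhu et al. (2023) analyze pessimism for linear BTL rewards, and Zhong et al. (2024) treat several user groups. Fan et al. (2025) and Li et al. (2026) develop inference for low-rank preference models, including aggregate preferences. Like Lee, Sun and Liu (2024), these works start from a consistent estimate of the whole parameter. Aiyer and Shao (2026) study a different way around the pooling bias, namely repeated comparisons by the same user. We use one comparison per user.

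- **Estimation with Sublinear Samples:** Signal strength in a linear model can be estimated from about $\sqrt d$ samples (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). Kong and Valiant also treat logistic regression with Gaussian covariates. Kong et al. (2020) and J. Lee et al. (2023) estimate the optimal value of a linear contextual bandit. The latter work, which is closest to ours in technique, combines polynomial approximation with unbiased moment estimates for sub-Gaussian contexts. In a linear model an unbiased estimate of the parameter is available at the outset. Here we must first invert a nonlinear map in $d_x$ dimensions. Unbiased estimation of polynomial approximations is a classical idea (Lepski et al., 1999).

- **Functionals of Generalized Linear Models:** General bias-reduction methods work when the dimension is smaller than $n$ (Koltchinskii and Zhilova, 2021; Lin et al., 2024; Chang and Kuchibhotla, 2026). Results for dimension comparable to $n$ rest on Gaussian designs, or on universality under further structure (Sur and Candès, 2019; Celentano and Wainwright, 2023; Chen et al., 2024). To our knowledge, no consistent estimator of a general linear functional was known for dense logistic regression with an arbitrary sub-Gaussian design and $d\ge n$.

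### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Let $\operatorname{sym}(A)=(A+A^\top)/2$. For a random matrix or vector $X$, define
$$\nu(X)=\|\operatorname{Cov}(\operatorname{vec}X)\|_F .$$
The constants $c,C>0$ depend only on the constant $K$ of Section 4.1 and may change between lines.

## 2 Problem Formulation

### 2.1 Contextual Preference Model

An annotator with context $x$ compares answers $a_0,a_1$ to a query $s$. Put $\psi=\phi(s,a_1)-\phi(s,a_0)\in\mathbb R^{d_\phi}$ and $Z=x\psi^\top$. We observe $n$ independent copies of $(x,\psi,y)$, where $(x,\psi)\sim P$, $y\in\{0,1\}$, and
$$\mathbb P(y=1\mid x,\psi)=\sigma(\langle Z,\Theta^*\rangle).$$
The symbol $\mathbb E_P$ integrates over a fresh $(x,\psi)$ with everything else held fixed. Let $M=\mathbb E[yZ]$.

### 2.2 Value of Policy

Let $\rho$ be the known target distribution of $(x,s)$. A policy $\pi(s)$ has value
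$$J(\pi)=\langle\Phi_\pi,\Theta^*\rangle,\qquad \Phi_\pi=\mathbb E_\rho[x\,\phi(s,\pi(s))^\top],$$
and $\texttt{SubOpt}(\pi)=\sup_{\pi'}J(\pi')-J(\pi)$.

Let $\Pi$ be the orthogonal projector onto a subspace of dimension $h\ge1$ that contains $\mathbb E_\rho[x\mid s]$ for all $s$. Then $\Pi\Phi_\pi=\Phi_\pi$, so only $\Pi\Theta^*$ matters. Our main case is $h=1$, in which every query is answered for the same population. If the population varies with the topic of the query, $h$ is at most the number of topics.

## 3 Algorithm

### 3.1 Unbiased Evaluation of a Polynomial

A *sampler* is a procedure that consumes fresh comparisons and returns a random matrix. Repeated calls give independent copies.

For a polynomial $p(t)=\sum_{j\le k}c_jt^j$ and $N\ge k$, define its polar form
$$p^{[N]}(t_1,\dots,t_N)=\sum_{j\le k}c_j\,e_j(t_1,\dots,t_N)\Big/\binom Nj,$$
where $e_j$ is the $j$-th elementary symmetric polynomial. If the $t_i$ are independent with common mean $t$, its expectation is $p(t)$.

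We use a polynomial $p$ of degree at most $k$ that approximates $\sigma$ at moderate logits. For the features $\psi$ at which the current iterate may be large, we use a linear link instead. Given a set $\mathcal G\subset\mathbb R^{d_\phi}$ and $k$ calls $X^{(1)},\dots,X^{(k)}$ of a sampler, put
$$
\hat B=\mathbb E_P[F Z],\qquad
F(x,\psi)=\begin{cases}p^{[k]}(\langle Z,X^{(1)}\rangle,\dots,\langle Z,X^{(k)}\rangle),&\psi\in\mathcal G,\\ \langle Z,X^{(1)}\rangle,&\psi\notin\mathcal G.\end{cases}\tag{1}
$$

### 3.2 Descent in the Mean

For accuracy $\varepsilon$, set
$$\tau=c\varepsilon,\quad T=\lceil C\log(1/\tau)\rceil,\quad q=\lceil CTr/\tau^2\rceil,\quad \lambda_0=\tau^2/r,\quad\lambda=\tau^2/q .$$
Let $R_0=9K^3$ and $R=10K^3$. Take $p$ from Lemma 1 with $\zeta=\tau$. The step size $\alpha$ is a small constant, and the batch sizes $n_0,n_1$ are given in the proofs.

**Algorithm 1 (Descent in the Mean).**

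1. Average $yZ\,\mathbf 1\{\|\psi\|^2\le d_\phi/\lambda_0\}$ over two batches of size $n_1$ to obtain $M'$ and $M''$. Let $Q_0$ project onto the eigenvectors of $\operatorname{sym}(M'^\top M'')$ with eigenvalue above $2\lambda_0$. Let $X_0\equiv0$.
2. For $t=0,\dots,T-1$:
   - **(a)** Call $X_t$ twice to obtain $X',X''$. Fix the set
   $$\mathcal G_t=\{\psi:\ \|Q_t\psi\|^2\le1/\lambda,\ \ \psi^\top X'^\top X''\psi\le R_0^2+1\}.$$
   - **(b)** Draw two independent copies $\hat B',\hat B''$ of (1), using $X_t$ and $\mathcal G_t$. Fix the projector $Q_{t+1}$ onto the span of $\operatorname{range}(Q_t)$ and the eigenvectors of $\operatorname{sym}(\hat B'^\top\hat B'')$ with eigenvalue above $2\lambda_0$.
   - **(c)** Define the sampler $X_{t+1}$ as follows. Each call makes $k$ new calls to $X_t$, forms $\hat B$ by (1), averages $yZ$ over $n_0$ new comparisons to obtain $\hat M$, and returns
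   $$X^{(1)}+\alpha(\hat M-\hat B)Q_{t+1}.$$
3. Call $X_T$ once and return $\Pi X_T$.

### 3.3 Pessimism

Run Algorithm 1 independently $\lceil C\log(1/\delta)\rceil$ times. Let $\hat\Theta$ be the output with the smallest median Frobenius distance to the outputs. The PDM policy $\hat\pi$ maximizes
$$\hat J(\pi)=\langle\Phi_\pi,\hat\Theta\rangle-\varepsilon\|\Phi_\pi\|_F.\tag{2}$$

## 4 Theory

### 4.1 Assumptions

**Assumption 1 (Known Design with Sub-Gaussian Contexts).** The law $P$ is known and $\mathbb E\psi\psi^\top=I$. There is a known $K\ge1$ such that, almost surely, for all unit $u$ and all $m\ge2$,
$$\mathbb E[(u^\top x)^2\mid\psi]\ge1,\qquad \mathbb E[|u^\top x|^m\mid\psi]\le(K\sqrt m)^m .$$

**Assumption 2 (Low Rank and Bounded Scale).** We have $\operatorname{rank}\Theta^*\le r\le\min(d_x,d_\phi)$, and $\|\Theta^*\psi\|\le K$ almost surely.

**Remark 1 (Interpretation).** The condition on $\psi$ is only a normalization, so its distribution is otherwise arbitrary. The coordinates of $x$ may depend on each other and on $\psi$. Logits bounded by $K$ imply the scale condition. We need no warm start and no lower bound on the singular values of $\Theta^*$. Knowledge of $P$ involves no preference labels, and unlabeled draws can replace it (Corollary 1 and Section S.2).

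### 4.2 Main Results

**Theorem 1 (Upper Bound of Sub-optimality).** Suppose Assumptions 1 and 2 hold, let $\varepsilon,\delta\in(0,1/10)$, and suppose
$$n\ \ge\ C\left[\frac{r\,(d_\phi+\sqrt{d_xd_\phi})}{\varepsilon^2}\log^2\frac{d_xd_\phi}{\varepsilon}+\varepsilon^{-C\log\log(1/\varepsilon)}\,r^4\sqrt{h\,d_x}\right]\log\frac1\delta .$$
Then, with probability at least $1-\delta$, we have $\|\hat\Theta-\Pi\Theta^*\|_F\le\varepsilon$ and
$$J(\pi)-J(\hat\pi)\le2\varepsilon\|\Phi_\pi\|_F\quad\text{for every policy }\pi(s).\tag{3}$$

The second moment $\Sigma$ of $\operatorname{vec}Z$ lies between $I$ and $2K^2I$. Hence $\|\Phi_\pi\|_F$ is, up to a constant, the single-policy coverage coefficient $\|\operatorname{vec}\Phi_\pi\|_{\Sigma^{-1}}$. Lee, Sun and Liu use a version restricted to an estimated tangent space, which can be smaller. That space cannot be estimated when $n\ll d_x$.

For bounded query-answer features we obtain the exact dependence on accuracy.

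**Theorem 2 (Exact Rate).** Suppose Assumptions 1 and 2 hold and $\|\psi\|\le K$ almost surely, so that $d_\phi\le K^2$. There is an estimator $\tilde\Theta$ such that, for every fixed matrix $\Phi$,
$$\mathbb E\langle\Phi,\tilde\Theta-\Theta^*\rangle^2\le C\|\Phi\|_F^2\Big(\frac1n+\frac{d_x}{n^2}\Big).$$
Consequently, (3) is attained with probability $1-\delta$ from $C(h/\varepsilon^2+\sqrt{hd_x}/\varepsilon)\log(1/\delta)$ comparisons.

The case $\psi\equiv1$ is ordinary logistic regression. Every unit linear functional is then estimated at rate $n^{-1/2}$ when $d_x=O(n)$, and consistently when $d_x=o(n^2)$.

**Corollary 1 (Unlabeled Contexts).** In the setting of Theorem 2, suppose $P$ is unknown but $n_u\ge Cd_x$ further unlabeled draws from it are available. There is an estimator such that, for each $\Phi$, with probability at least $0.9$,
$$|\langle\Phi,\tilde\Theta-\Theta^*\rangle|\le C\|\Phi\|_F\big(n^{-1/2}+\sqrt{d_x}/n+\sqrt{d_x/n_u}\big).$$

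**Theorem 3 (Lower Bounds).** Let $d_x,d_\phi\ge2$ and $K=2$.

(a) Every learner has an instance satisfying Assumptions 1 and 2, with $r=2$, $h=1$ and $\sup_\pi\|\Phi_\pi\|_F\le1$, on which
$$\mathbb E\,\texttt{SubOpt}(\hat\pi)\ge c\min\Big\{1,\ \sqrt{d_\phi/n}+\sqrt{d_xd_\phi}/n\Big\}.$$

(b) Every learner of personalized policies $\pi(x,s)$ has a rank-one instance with $\psi\equiv1$, satisfying both assumptions, on which $\mathbb EJ(\hat\pi)\le\sqrt{n/(d_x-1)}$. On this instance random guessing has value $0$ and the optimal value is $1/\sqrt{2\pi}$.

(c) Suppose the learner has no unlabeled data and knows only that the moment and scale conditions hold after some invertible linear change of the context coordinates. If $n\le d_x-2$, its worst-case expected sub-optimality is at least $c$, even for $d_\phi=2$ and $h=1$.

For fixed $r\ge2$, $h$, $K\ge2$ and small $\varepsilon$, Theorems 1 and 3(a) determine the sample complexity of the distribution shift problem as $d_\phi+\sqrt{d_xd_\phi}$, up to a squared logarithm. Theorem 2 is optimal up to a constant. The proof of Theorem 3(a) also gives its optimality for $\psi\equiv1$.

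**Remark 2 (A Tail Condition Is Needed).** Suppose $x$ is a one-hot code for $d_x$ equally likely types and $n=o(d_x^{2/3})$. With high probability no type appears three times. If the types' choice probabilities are drawn independently from a prior, the data then reveal only its first two moments. These do not determine the mean logit, so $\sqrt{d_x}$ comparisons cannot suffice for all context distributions.

## References

Aiyer, S. and Shao, H. (2026). How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795.

Celentano, M. and Wainwright, M. (2023). Challenges of the inconsistency regime: novel debiasing methods for missing data models. Preprint.

Chang, W. and Kuchibhotla, A. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. Preprint.

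Fan, J., Kwon, H. and Zhu, X. (2025). Uncertainty quantification for ranking with heterogeneous preferences. arXiv:2509.01847.

Gölz, P., Haghtalab, N. and Yang, K. (2025). Distortion of AI alignment: does preference optimization optimize for preferences? Preprint.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.*

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Kong, W., Valiant, G. and Brunskill, E. (2020). Sublinear optimal policy value estimation in contextual bandits. *AISTATS*.

Lee, J., Kong, W., Pacchiano, A., Muthukumar, V. and Brunskill, E. (2023). Estimating optimal policy value in general linear contextual bandits. Preprint.

Lee, S. J., Sun, W. W. and Liu, Y. (2024). Low-rank contextual reinforcement learning from heterogeneous human feedback. arXiv:2412.19436.

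Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.

Li, J., Simchi-Levi, D. and Sun, W. W. (2026). LLM evaluation as tensor completion: low-rank structure and semiparametric efficiency. arXiv:2604.05460.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Siththaranjan, A., Laidlaw, C. and Hadfield-Menell, D. (2024). Distributional preference learning: understanding and accounting for hidden context in RLHF. *ICLR*.

Sur, P. and Candès, E. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*.

Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.

Tropp, J. (2016). The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*.

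Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*.

Zhong, H., Deng, Z., Su, W., Wu, Z. S. and Zhang, L. (2024). Provable multi-party reinforcement learning with diverse human feedback. Preprint.

Zhu, B., Jordan, M. and Jiao, J. (2023). Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. *ICML*.

---

# Supplementary Materials

## S.1 Future Directions

Theorem 1 is sharp in the two dimensions, but we have not determined the optimal dependence on $r$, $h$ and $\varepsilon$ when $d_\phi$ grows. Our constants are exponential in a power of $K$, and we report no experiments. A practical version of PDM remains to be found.

## S.2 Implementation

Algorithm 1 uses $P$ only through the integral in (1). Suppose $\|\psi\|$ is polynomially bounded in the dimensions, and replace each integral by an average over $n_u$ fresh unlabeled draws. This leaves every mean unchanged. It adds an uncorrelated error with mean squared Frobenius norm at most $\mathbb E[F^2\|Z\|_F^2]/n_u$.

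By (S3), (S6) and (S7) below, the numerator is at most $(Ckd_x)^{k}$ times a fixed polynomial in the dimensions. The trace of a covariance bounds both noise measures in Lemma 3. So $n_u=(d_xd_\phi/\varepsilon)^{C\log^2(1/\varepsilon)}$ leaves the proof of Theorem 1 intact, and $\hat\Theta$ is computable in polynomial time for fixed $\varepsilon$. Corollary 1 uses far fewer unlabeled draws, but we make no running-time claim for it.

## S.3 Technical Proofs

### S.3.1 Preliminaries

For a random vector $a$, the quantity $\|\mathbb Eaa^\top\|_F^{1/2}$ is the Schatten-4 norm of the operator $u\mapsto u^\top a\in L^2$. Hence it, and $\sqrt\nu$, satisfy the triangle inequality. Also $\nu$ is subadditive over uncorrelated sums, and $\nu(\mathcal LX)\le\|\mathcal L\|^2\nu(X)$ for a linear map $\mathcal L$. The Frobenius norm is monotone on positive semidefinite matrices.

Since $\mathbb E\psi\psi^\top=I$, Bessel's inequality gives
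$$\|\mathbb E[f(\psi)\psi]\|^2\le\mathbb Ef(\psi)^2.\tag{S1}$$

Since $\mathbb E\langle Z,A\rangle^2\le2K^2\|A\|_F^2$, the operator $\mathcal Tf=\mathbb E_P[fZ]$ on $L^2(P)$ has norm at most $\sqrt2K$. If a random function $F$ has covariance kernel $\mathcal K$, then $\mathcal TF$ has covariance $\mathcal T\mathcal K\mathcal T^*$. Therefore
$$\nu(\mathcal TF)\le2K^2\|\mathcal K\|_{L^2(P\otimes P)}.\tag{S2}$$
The same holds conditionally on $\psi$ for the map $f\mapsto\mathbb E[fx\mid\psi]$.

Fix $\psi,\psi'$ and draw $x,x'$ independently from the corresponding conditional laws. Minkowski's inequality gives the first bound below. Conditioning on $x'$ then gives the second:
$$\big\|\,\|A^\top x\|\,\big\|_{L^m}\le K\sqrt m\|A\|_F,\qquad\|x^\top\Gamma x'\|_{L^m}\le K^2m\|\Gamma\|_F.\tag{S3}$$

Finally, let $g_\psi(\theta)=\mathbb E[x\,\sigma(x^\top\theta)\mid\psi]$. Then $\|g_\psi\|\le\sqrt2K$, and $\nabla g_\psi$ is $C$-Lipschitz in operator norm by Hölder's inequality. Moreover,
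$$cI\preceq\nabla g_\psi(\theta)\preceq CI\qquad\text{for }\|\theta\|\le R.\tag{S4}$$
For the lower bound, take $t=12K^3R$ and a unit $u$. Cauchy-Schwarz and Chebyshev give
$$\mathbb E[(u^\top x)^2\mathbf 1\{|x^\top\theta|>t\}\mid\psi]\le4K^2\cdot\sqrt2KR/t\le1/2 .$$
Hence $u^\top\nabla g_\psi(\theta)u\ge\sigma'(t)/2$.

**Lemma 1 (Polynomial Link).** For $\zeta\in(0,1/2)$ there are $2\le k\le C\log^2(1/\zeta)$ and a polynomial $p$ of degree at most $k$ with the following property. If $\|\xi\|_{L^m}\le KR\sqrt m$ for all $m\ge2$, then
$$\|p(\xi)-\sigma(\xi)\|_{L^8}\le\zeta,\qquad\|p'(\xi)-\sigma'(\xi)\|_{L^8}\le2\zeta,$$
and both $f=p$ and $f=p'$ satisfy $\|f^{(j)}(\xi)\|_{L^8}\le4^{j+1}j!$ for all $j\ge0$.

*Proof.* Put $A=50KR\sqrt k$. The function $\sigma$ is analytic and bounded by one on $|\operatorname{Im}t|\le\pi/2$. So $z\mapsto\sigma(Az)$ is bounded by one on the Bernstein ellipse with parameter $e^{1/A}$, and its Chebyshev coefficients satisfy $|a_l|\le2e^{-l/A}$ (Trefethen, 2013, Theorem 8.1). Let
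$$p(t)=\sum_{l\le k}a_lT_l(t/A),\qquad\omega(t)=\sup_{u\in\mathbb C,\ |u-t|\le1/2}|p(u)-\sigma(u)|.$$

Suppose $t$ is real and $|t|\le A/4$. Write $u/A=\cos(a+ib)$. Then $|\cos a|\le1/2$ and $|\sin a\sinh b|\le1/(2A)$, so $|b|\le0.6/A$. Thus $|T_l(u/A)|\le e^{0.6l/A}$, which gives $\omega(t)\le5Ae^{-0.4k/A}$.

If $|t|>A/4$, the bound $|T_l(z)|\le(2|z|+1)^l$ gives $\omega(t)\le(2k+3)(8|t|/A)^k$. Therefore
$$\|\omega(\xi)\|_{L^8}\le5Ae^{-0.4k/A}+(2k+3)2^{-k}\le\zeta$$
for some $k\le C\log^2(1/\zeta)$.

Cauchy's estimates give $|p'-\sigma'|\le2\omega$ and $|p^{(j)}|\le2^jj!(1+\omega)$. These imply the claims, using $j+1\le2^j$. ∎

### S.3.2 Propagation of Noise

Let $X$ be a square-integrable sampler with mean $\Theta$ and noise $\Xi=X-\Theta$. Define
$$\Gamma(\psi,\psi')=\mathbb E[\Xi\psi\psi'^\top\Xi^\top],\qquad\Lambda(X)=\mathbb E[\Xi\Xi^\top].$$
We have $\Gamma(\psi,\psi')=\sum_{a,b}\psi_a\psi'_bC_{ab}$, where the $C_{ab}$ are the blocks of $\operatorname{Cov}(\operatorname{vec}X)$. If $X=XQ$ for an orthogonal projector $Q$, it follows that
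$$\mathbb E_{P\otimes P}\|\Gamma(\psi,\psi')\|_F^2=\nu(X)^2,\qquad\|\Gamma(\psi,\psi')\|_F\le\|Q\psi\|\,\|Q\psi'\|\,\nu(X).\tag{S5}$$

**Lemma 2 (Covariance Kernel).** Let $f\in\{p,p'\}$, $N\ge k$, and $F=f^{[N]}(\langle Z,X^{(1)}\rangle,\dots,\langle Z,X^{(N)}\rangle)$. Then $\mathbb EF=f(\langle Z,\Theta\rangle)$. Let $\mathcal K_1$ be the covariance kernel of $F$. Let $\mathcal K_2$ be that of $F-f'(\langle Z,\Theta\rangle)\langle Z,\bar X-\Theta\rangle$, where $\bar X$ is the average of the copies.

Fix $\psi,\psi'$ with $\|\Theta\psi\|,\|\Theta\psi'\|\le R$ and $256K^2k^2\|\Gamma(\psi,\psi')\|_F\le N$. Then, for independent $x,x'$ from the conditional laws,
$$\|\mathcal K_i\|_{L^4(x,x')}\le C\big(\|\Gamma(\psi,\psi')\|_F/N\big)^i,\qquad i=1,2 .$$

*Proof.* Put $t=\langle Z,\Theta\rangle$ and $\delta_l=\langle Z,\Xi^{(l)}\rangle$. A symmetric multi-affine polynomial is determined by its values on the diagonal. Hence
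$$F=\sum_{j=0}^k\frac{f^{(j)}(t)}{j!}\,\frac{e_j(\delta_1,\dots,\delta_N)}{\binom Nj}.\tag{S6}$$
The $\delta_l$ are independent and centered, so products over different index sets are orthogonal. This gives the mean, and also
$$\mathcal K_i=\sum_{j=i}^k\frac{f^{(j)}(t)f^{(j)}(t')}{j!^2}\,\frac{(x^\top\Gamma(\psi,\psi')x')^j}{\binom Nj}.\tag{S7}$$

Apply Hölder's inequality, Lemma 1, (S3) with $m=8j$, and $\binom Nj\ge(N/j)^j$. The $j$-th term has $L^4$ norm at most $16(bj^2)^j$, where $b=128K^2\|\Gamma(\psi,\psi')\|_F/N$. Since $bk^2\le1/2$, the sum is at most $16b^i\sum_{j\ge i}j^{2i}2^{i-j}\le Cb^i$. ∎

**Lemma 3 (Noise of One Step).** Let $X=XQ$ with $\operatorname{rank}Q\le q$. Suppose $\|\Theta\psi\|\le R$ and $\|Q\psi\|^2\le1/\lambda$ on $\mathcal G$, and that $256K^2k\,\nu(X)\le\lambda$. Then $\hat B$ in (1) satisfies
$$\nu(\hat B)\le C\nu(X),\qquad\|\Lambda(X)\|_F+\|\Lambda(\hat B)\|_F\le Cq\,\nu(X).$$

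*Proof.* By (S5), Lemma 2 applies on $\mathcal G\times\mathcal G$ with $N=k$. Then (S2) and (S5) give $\nu(\mathcal T(F\mathbf 1_{\mathcal G}))\le C\nu(X)$. The rest of $\hat B$ is a linear image of $X^{(1)}$ under a map of norm at most $2K^2$. This proves the first bound.

Write $\hat B-\mathbb E\hat B=\mathbb E_P[\beta(\psi)\psi^\top]$, where $\beta(\psi)=\mathbb E_P[x(F-\mathbb EF)\mid\psi]$. Applying (S1) to $u^\top\beta$ gives $\Lambda(\hat B)\preceq\mathbb E_P\operatorname{Cov}\beta(\psi)$.

We claim that $\|\operatorname{Cov}\beta(\psi)\|_F\le C\|\Gamma(\psi,\psi)\|_F$. On $\mathcal G$ this follows from Lemma 2 and the conditional form of (S2). Off $\mathcal G$ it follows from $\beta(\psi)=\mathbb E[xx^\top\mid\psi]\,\Xi^{(1)}\psi$.

Finally, $\Lambda(X)=\mathbb E_P\Gamma(\psi,\psi)$, and (S5) gives $\mathbb E_P\|\Gamma(\psi,\psi)\|_F\le q\,\nu(X)$. ∎

We also use the following consequence of orthogonality. For independent copies $X',X''$ of any sampler with mean $\Theta$,
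$$\mathbb E\|X'^\top X''-\Theta^\top\Theta\|_F^2=2\operatorname{tr}(\Theta\Theta^\top\Lambda(X))+\|\Lambda(X)\|_F^2.\tag{S8}$$

### S.3.3 The Initial Subspace

**Lemma 4.** Let $\ell=\log(d_xd_\phi/\varepsilon)$ and $n_1=\lceil C\ell^2(d_\phi+\sqrt{d_xd_\phi})/\lambda_0\rceil$. With probability at least $0.95$,
$$\operatorname{rank}Q_0\le2K^2/\lambda_0,\qquad\|M(I-Q_0)\|\le C\sqrt{\lambda_0}.$$

*Proof.* Write $M'=\bar M+\Xi'$ and $M''=\bar M+\Xi''$, where $\bar M$ is their common mean. The truncation removes an event of probability at most $\lambda_0$. So $\|M-\bar M\|_F\le K\sqrt{2\lambda_0}$ and $\|\bar M\|_F\le\sqrt2K$.

Theorem I of Tropp (2016) states that a sum $Y=\sum_iY_i$ of independent centered $d_1\times d_2$ matrices satisfies
$$\mathbb E\|Y\|^2\le C\log(d_1+d_2)\max\{\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\}+C\log^2(d_1+d_2)\,\mathbb E\max_i\|Y_i\|^2 .$$
Apply this to $A^\top\Xi'$, for a fixed $A$ with at most $d_x+d_\phi$ columns. The two variances are at most $2K^2d_\phi\|A\|^2/n_1$ and $2K^2\|A\|_F^2/n_1$. By truncation and (S3), the expected maximum is at most $C(d_\phi/\lambda_0)\|A\|_F^2\log(n_1)/n_1^2$. The choice of $n_1$ absorbs this term, so
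$$\mathbb E\|A^\top\Xi'\|^2\le C\ell\,(d_\phi\|A\|^2+\|A\|_F^2)/n_1.\tag{S9}$$

Take $A=I$ to bound $\mathbb E\|\Xi''\|^2$. Then take $A=\Xi''$ conditionally, and use $\mathbb E\|\Xi''\|_F^2\le2K^2d_xd_\phi/n_1$. This gives
$$\mathbb E\|\Xi''^\top\Xi'\|^2\le C\ell^2d_\phi(d_x+d_\phi)/n_1^2 .$$

Let $S=\bar M^\top\bar M$, $D=(S+\lambda_0I)^{-1/2}$ and $\hat S=\operatorname{sym}(M'^\top M'')$. Then
$$\|D(\hat S-S)D\|\le\frac{\|(\bar MD)^\top\Xi'\|+\|(\bar MD)^\top\Xi''\|}{\sqrt{\lambda_0}}+\frac{\|\Xi''^\top\Xi'\|}{\lambda_0}.$$
We have $\|\bar MD\|\le1$ and $\|\bar MD\|_F^2\le d_\phi$. By (S9) and Markov's inequality, the right side is at most $1/2$ with probability $0.95$. On this event,
$$\tfrac12(S-\lambda_0I)\preceq\hat S\preceq\tfrac12(3S+\lambda_0I).$$

So $\operatorname{rank}Q_0$ is at most the number of eigenvalues of $S$ above $\lambda_0$, which is at most $2K^2/\lambda_0$. Every unit $v$ with $Q_0v=0$ satisfies $\|\bar Mv\|^2\le5\lambda_0$. ∎

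### S.3.4 Proof of Theorem 1

Work on the event of Lemma 4. Means and covariances of samplers are conditional on the sets and projectors already fixed. Write $\Theta_t=\mathbb EX_t$ and $\Delta_t=\Theta^*-\Theta_t$. At stage $t$, let $B_t=\mathbb E\hat B$ and $G_t=M-B_t$. By construction,
$$X_t=X_tQ_t,\qquad\Theta_{t+1}=\Theta_t+\alpha G_tQ_{t+1}.$$
Call step (a) successful if $\|X'^\top X''-\Theta_t^\top\Theta_t\|\le\lambda$. Call step (b) successful if $\|\hat B'^\top\hat B''-B_t^\top B_t\|\le\lambda$. We argue by induction on $t$, assuming that all earlier steps succeeded.

**Step 1: the mean gradient points toward $\Theta^*$.** Suppose $\operatorname{rank}Q_t\le q$ and step (a) succeeds. Write $G_t=\mathbb E_P[\gamma(\psi)\psi^\top]$, where
$$\gamma(\psi)=g_\psi(\Theta^*\psi)-\mathbb E_P[x\,\mathbb EF\mid\psi].$$
We claim that $\gamma=\gamma_1+\gamma_2$, with
$$\langle\gamma_1,\Delta_t\psi\rangle\ge c\|\Delta_t\psi\|^2,\qquad\|\gamma_1\|\le C\|\Delta_t\psi\|,\qquad\mathbb E_P\|\gamma_2\|^2\le C\tau^2 .$$

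Let $\Sigma_\psi=\mathbb E[xx^\top\mid\psi]$. Off $\mathcal G_t$ we have $\gamma=\Sigma_\psi\Delta_t\psi+w$, where $w=g_\psi(\Theta^*\psi)-\Sigma_\psi\Theta^*\psi$ has norm at most $4K^3$. There are three cases.

- If $\psi\in\mathcal G_t$, then $\|\Theta_t\psi\|^2\le R_0^2+2\le R^2$. Take $\gamma_1=g_\psi(\Theta^*\psi)-g_\psi(\Theta_t\psi)$ and use (S4). Lemma 1 gives $\|\gamma_2\|\le C\tau$.
- If $\|Q_t\psi\|^2>1/\lambda$, take $\gamma_2=w$. This case has probability at most $q\lambda=\tau^2$.
- Otherwise $\|\Theta_t\psi\|\ge R_0$, so $\|\Delta_t\psi\|\ge8K^3\ge2\|w\|$. Take $\gamma_2=0$.

The claim and (S1) yield
$$\langle G_t,\Delta_t\rangle\ge c\|\Delta_t\|_F^2-C\tau\|\Delta_t\|_F,\qquad\|G_t\|_F\le C(\|\Delta_t\|_F+\tau).\tag{S10}$$

**Step 2: the means converge.** If step (b) also succeeds, then $\|B_t(I-Q_{t+1})\|^2\le3\lambda_0$, because $\lambda\le\lambda_0$. With Lemma 4, this gives $\|G_t(I-Q_{t+1})\|\le C\tau/\sqrt r$.

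The matrix $\Delta_t(I-Q_{t+1})=\Theta^*(I-Q_{t+1})$ has rank at most $r$. Hence
$$|\langle G_t(I-Q_{t+1}),\Delta_t\rangle|\le C\tau\|\Delta_t\|_F .$$
Expand $\|\Delta_t-\alpha G_tQ_{t+1}\|_F^2$ and use (S10). For a small constant $\alpha$,
$$\|\Delta_{t+1}\|_F^2\le(1-c)\|\Delta_t\|_F^2+C\tau^2.\tag{S11}$$

Since $\|\Delta_0\|_F\le K$, all the $\|\Theta_t\|_F$ and $\|B_t\|_F$ are at most $C$, and $\|\Delta_T\|_F\le C\tau$. A successful step (b) raises the rank by at most $\|B_t\|_F^2/\lambda_0\le Cr/\tau^2$. These constants do not depend on the constant in the definition of $q$. We may therefore choose the latter so that $\operatorname{rank}Q_t\le q$ throughout.

**Step 3: the noise stays small.** Put
$$\bar\nu=\frac{c\tau^4}{Tkq^3\sqrt h},\qquad n_0=\big\lceil C^T\sqrt{qd_x}/\bar\nu\big\rceil\le\tau^{-C}r^4\sqrt{hd_x}.$$
The covariance of $\hat MQ_{t+1}$ has rank at most $qd_x$ and operator norm at most $2K^2/n_0$. If $\nu(X_t)\le\bar\nu$ and step (a) succeeds, Lemma 3 applies. After a successful step (b) it gives
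$$\nu(X_{t+1})\le C\nu(X_t)+C\sqrt{qd_x}/n_0 .$$
Since $\nu(X_0)=0$, the choice of $n_0$ keeps $\nu(X_t)\le\bar\nu$ for all $t\le T$.

By (S8), Lemma 3 and Markov's inequality, each of steps (a) and (b) fails with conditional probability at most $Cq\bar\nu/\lambda^2\le1/(40T)$. This closes the induction, with total failure probability at most $0.05$.

**Step 4: conclusion.** The map $A\mapsto\Pi AQ_T$ is an orthogonal projection of rank at most $hq$. By Cauchy-Schwarz,
$$\mathbb E\|\Pi(X_T-\Theta_T)\|_F^2\le\sqrt{hq}\,\bar\nu\le\tau^2/20 .$$
So one run has $\|\Pi X_T-\Pi\Theta^*\|_F\le C\tau\le\varepsilon/3$ with probability at least $0.85$. By Hoeffding's inequality, a strict majority of the runs satisfy this with probability $1-\delta$. The selected output is then within $\varepsilon$ of $\Pi\Theta^*$.

One call to $X_t$ uses at most $k^tn_0$ comparisons. A run therefore uses at most $2n_1+Ck^{T+1}n_0$, and $k^{T+1}\le\varepsilon^{-C\log\log(1/\varepsilon)}$. This gives the stated sample size.

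Finally, $|\langle\Phi_\pi,\hat\Theta\rangle-J(\pi)|\le\varepsilon\|\Phi_\pi\|_F$ for every $\pi$. Hence
$$J(\hat\pi)\ge\hat J(\hat\pi)\ge\hat J(\pi)\ge J(\pi)-2\varepsilon\|\Phi_\pi\|_F.\qquad∎$$

### S.3.5 Proof of Theorem 2

When $\|\psi\|\le K$, the vector $\operatorname{vec}Z$ satisfies the conditions on $x$ with constant $K^2$, in dimension $d\le K^2d_x$. We may therefore take $\psi\equiv1$, $x\in\mathbb R^d$ and $M=g(\theta^*)$ with $\|\theta^*\|\le K$.

Call a sampler *$\eta$-accurate* if $\|\mathbb EX-\theta^*\|\le\eta$ and $\nu(X)\le\eta$. Run step (c) of Algorithm 1 alone, with $Q_t=1$ and $\mathcal G_t=\{1\}$. For small $\tau$, (S11) keeps the means in the ball of radius $3K\le R$, so steps (a) and (b) are unnecessary. Thus for every fixed $\eta$ there is an $\eta$-accurate sampler that uses $C(\eta,K)\sqrt d$ comparisons. We improve it by Newton steps.

**Lemma 5 (Newton Step in the Mean).** Let $X$ be $\eta$-accurate with $\eta\le c$, and let $N\ge\log^5(1/\eta)$. Put $\bar\eta=\eta/N$. From $N$ calls to $X$ and $n'$ new comparisons one can form $X^+$ such that
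$$\|\mathbb EX^+-\theta^*\|\le C\eta^2,\qquad\operatorname{Cov}X^+\preceq\frac C{n'}I+V,\qquad\|V\|_F\le C\bar\eta\Big(\bar\eta+\eta^2+\frac{\sqrt d}{n'}\Big),$$
for some $V\succeq0$.

*Proof.* Take $p$ from Lemma 1 with $\zeta=\eta^2$. Let $\mu=\mathbb EX$ and $H=\mathbb E[p'(x^\top\mu)xx^\top]$. Then $\|H-\nabla g(\mu)\|\le C\eta^2$. By (S4), there are constants $\alpha>0$ and $\varrho<1$ with $\|I-\alpha H\|\le\varrho$.

*The residual.* Use $N_0=\lfloor N/2\rfloor$ copies, with average $\bar X$, to form
$$\hat B=\mathbb E_P\big[x\,p^{[N_0]}(x^\top X^{(1)},\dots,x^\top X^{(N_0)})\big].$$
Let $w=\hat M-\hat B$, where $\hat M$ averages $yx$ over the new comparisons. Lemma 2 and (S2) give
$$\hat B=\mathbb E\hat B+H(\bar X-\mu)+U,\qquad\nu(U)\le C\bar\eta^2 .$$
Since $\nabla g$ is Lipschitz, $\|\mathbb Ew-H(\theta^*-\mu)\|\le C\eta^2$. It follows that
$$W:=\|\mathbb Eww^\top\|_F\le C(\eta^2+\bar\eta+\sqrt d/n').$$

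*The Hessians.* Let $m=\lceil C\log(1/\eta)\rceil$, so that $\varrho^m\le\eta^2$. For $i\le m$, use $N_i=\lfloor N/(4i^2)\rfloor\ge k$ further copies to form
$$\hat H_i=\mathbb E_P\big[xx^\top(p')^{[N_i]}(x^\top X^{(1)},\dots,x^\top X^{(N_i)})\big].$$
These matrices are independent, have mean $H$, and use fewer than $N/2$ copies in total.

Let $a$ be a random vector independent of $\hat H_i$. Then $(\hat H_i-H)a$ is the image under $\mathcal T$ of a centered random function with kernel $\mathcal K_1(x,x')\,x^\top\mathbb E[aa^\top]x'$. By (S2), Hölder's inequality, Lemma 2 and (S3),
$$\nu\big((\hat H_i-H)a\big)\le C(\eta/N_i)\,\|\mathbb Eaa^\top\|_F.\tag{S12}$$

*The update.* Set $a_{m+1}=0$ and $a_i=(I-\alpha\hat H_i)a_{i+1}+\alpha w$. Return $X^+=\bar X+a_1$.

By (S12), the numbers $s_i=\|\mathbb Ea_ia_i^\top\|_F^{1/2}$ satisfy $s_i\le(\varrho+C\sqrt\eta)s_{i+1}+\alpha\sqrt W$. Hence $s_i^2\le CW$.

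Let $A=\alpha\sum_{i=0}^{m-1}(I-\alpha H)^i$, so that $\|A\|\le C$ and $\|I-AH\|\le\eta^2$. Unrolling the recursion gives
$$a_1-Aw=-\alpha\sum_{i=1}^m(I-\alpha H)^{i-1}(\hat H_i-H)a_{i+1}.$$
The summands are martingale differences in decreasing order of $i$. By (S12),
$$\nu(a_1-Aw)\le C\sum_i\varrho^{2(i-1)}i^2\,\bar\eta W\le C\bar\eta W .$$

Thus $\mathbb EX^+=\mu+A\,\mathbb Ew$, which is within $C\eta^2$ of $\theta^*$. Moreover,
$$X^+-\mathbb EX^+=A(\hat M-M)+(I-AH)(\bar X-\mu)-AU+(a_1-Aw).$$
The first term has covariance at most $CI/n'$. The other three have $\nu$ at most $C\eta^4\bar\eta$, $C\bar\eta^2$ and $C\bar\eta W$, respectively. ∎

Let $\mathcal C(e)\sqrt d$ be the number of comparisons we use for an $e$-accurate sampler. For $e$ below a small constant $e_0$, apply Lemma 5 with
$$\eta=e^{2/3},\qquad N=\lceil\log^5(1/\eta)\rceil,\qquad n'=\lceil C\sqrt d/e\rceil .$$
The result is $e$-accurate, and
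$$e\,\mathcal C(e)\le Ne^{1/3}\,\eta\,\mathcal C(\eta)+C\le\tfrac12\eta\,\mathcal C(\eta)+C .$$
For $e\in[e_0,1]$, the gradient construction gives $\mathcal C(e)\le C$. By induction, $\mathcal C(e)\le C_1/e$ for all $e\le1$.

Now put $e=\sqrt d/n$. If $e$ exceeds a small constant, the estimator $0$ satisfies the theorem. Otherwise apply Lemma 5 once more, with
$$\eta=e^{2/3},\qquad N=\lfloor\eta/(2C_1e)\rfloor,\qquad n'=\lfloor n/2\rfloor .$$
This uses at most $n$ comparisons, and $\bar\eta\le4C_1e$. Along any unit vector, the bias is at most $Ce$ and the variance is at most $C/n+Ce^2$. This proves the risk bound.

Summing over an orthonormal basis gives $\mathbb E\|\Pi(\tilde\Theta-\Theta^*)\|_F^2\le Ch(1/n+d_x/n^2)$. The policy statement then follows as in Step 4 above. ∎

### S.3.6 Proof of Corollary 1

Again take $\psi\equiv1$. Let $\hat g$ be the empirical version of $g$ on the unlabeled draws. On $\|u\|\le1$ and $\|\theta\|\le K$, the increments of $(u^\top x)\sigma(x^\top\theta)$ are sub-exponential, with norm at most $C(\|u-u'\|+\|\theta-\theta'\|)$. Bernstein's inequality and chaining over Euclidean nets give, with probability $0.95$,
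$$\sup_{\|\theta\|\le K}\|\hat g(\theta)-g(\theta)\|\le C\sqrt{d/n_u}.$$

Choose any law $\tilde P$ that satisfies the moment conditions of Assumption 1 and whose map $\tilde g$ is within twice this distance of $\hat g$. Such a law exists on this event, because $P$ is one. Then $\|\tilde g(\theta^*)-M\|\le C\sqrt{d/n_u}$.

By (S4), the function $\mathbb E_{\tilde P}\log(1+e^{x^\top\theta})-M^\top\theta$ is strongly convex on the unit ball around $\theta^*$. It therefore has a stationary point $\tilde\theta$ with $\|\tilde\theta-\theta^*\|\le C\sqrt{d/n_u}$, and $\tilde g(\tilde\theta)=M$.

The proof of Theorem 2 uses the labeled data only through $\mathbb E\hat M=M$ and $\operatorname{Cov}(yx)\preceq2K^2I$. Run it with $\tilde P$ and $K+1$ to estimate $\tilde\theta$, and apply Markov's inequality. ∎

### S.3.7 Proof of Theorem 3

Let $d=d_x-1$ and $x=(1,\xi)$, where $\xi\sim N(0,I_d)$ is independent of $\psi$. The target population has the same context law, so its mean context is $(1,0,\dots,0)$.

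**Part (a), first term.** Let the query $s$ be uniform on $[d_\phi]$ in both training and evaluation, with answer features $\pm\sqrt{d_\phi}\,e_s/2$. Give every user the logit $av_s$, where $v\in\{\pm1\}^{d_\phi}$ and $a=c\min\{1,\sqrt{d_\phi/n}\}$.

Flipping one sign changes the law of the data by at most $Cna^2/d_\phi$ in Kullback-Leibler divergence. Each wrong sign costs $a/d_\phi$. Assouad's lemma gives expected sub-optimality at least $ca$.

If $d_\phi>d_x$, this already proves (a). So assume $m:=d_\phi-1\le d$.

**Part (a), second term.** With probability $1/2$ let $\psi=\sqrt2e_0$. Otherwise let $\psi=\sqrt{2m}\,e_j$, with $j$ uniform on $[m]$. Put $a^2=\min\{1,\sqrt{dm}/(8n)\}$, and define $\beta$ by $\sigma(\beta)=\mathbb E\sigma(1+aG)$ for $G\sim N(0,1)$. The identity
$$\sigma(1+t)+\sigma(1-t)=1+\frac{\sinh1}{\cosh1+\cosh t}$$
shows that $0<\beta\le1-ca^2$.

At query $0$, the logit is $(1+\beta)/2$. At query $j\ge1$, it is
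$$H_0:\ \beta,\qquad\qquad H_1:\ 1+a\,v_j\,u^\top\xi,$$
where $u$ is uniform on the unit sphere and $v$ is uniform on $\{\pm1\}^m$. Both hypotheses satisfy the assumptions with $r=K=2$.

The target has one query, with answer features $\pm\psi^\dagger/2$, where
$$\psi^\dagger=\sqrt{2/m}\sum_{j\ge1}e_j-\sqrt2e_0 .$$
Then $\|\Phi_\pi\|_F=1$. The difference in value between the answers is $-(1-\beta)/2$ under $H_0$ and $(1-\beta)/2$ under $H_1$.

It remains to show that the hypotheses are hard to distinguish. For two draws $(u,v)$ and $(u',v')$, put $t=u^\top u'$ and $w=v^\top v'/m$. Expand $\sigma(1+a\,\cdot)$ in Hermite polynomials. Under $H_0$, the inner product of the two single-observation likelihood ratios equals
$$1+\frac1{2m}\sum_{j=1}^m\sum_{l\ge1}b_l(v_jv_j't)^l,\qquad b_l\ge0,\quad\sum_lb_l=\frac{\operatorname{Var}\sigma(1+aG)}{\sigma(\beta)(1-\sigma(\beta))}\le a^2 .$$
This is at most $1+a^2(|tw|+t^2)$.

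The variables $\sqrt d\,t$ and $\sqrt m\,w$ are independent, and their even moments are at most those of $G$. Since $na^2\le\sqrt{dm}/8\le d/8$,
$$1+\chi^2(H_1,H_0)\le\mathbb E\exp\{(2dt^2+mw^2)/8\}\le(1/2)^{-1/2}(3/4)^{-1/2}<2 .$$
So the total variation distance is at most $1/2$. Every learner loses at least $(1-\beta)/8\ge ca^2$ on average over the two hypotheses. This proves (a).

Deleting query $0$ and taking $\psi\equiv1$ gives the same bound for estimating the intercept of a logistic regression. With the usual two-point bound $c/\sqrt n$, this shows that Theorem 2 is optimal in that case too.

**Part (b).** Use one query with answer features $\pm1/2$ and logit $u^\top\xi$, where $u$ is uniform on the unit sphere. The optimal value is $\mathbb E|G|/2=1/\sqrt{2\pi}$.

A personalized policy has value $u^\top w$, where $w=\mathbb E[\xi\,\phi(s,\pi(x,s))]$ has norm at most $1/2$. For fixed $w$, the variable $u^\top w$ is centered and sub-Gaussian with variance proxy $1/(4d)$. The contexts are independent of $u$, so the data carry at most $n\log2$ nats of information about $u$. The Donsker-Varadhan inequality gives
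$$\mathbb EJ(\hat\pi)\le\sqrt{2n\log2/(4d)}\le\sqrt{n/d}.$$

**Part (c).** Use $H_0$ and $H_1$ above with $m=1$, $v_1=1$ and $a=1$, and draw $u$ uniformly under both. Reveal the context
$$\big(1,\ \xi-(1-\kappa)uu^\top\xi\big),\qquad\kappa>0,$$
which is an invertible linear image of $(1,\xi)$. Let $b=(u^\top\xi_i)_{i\le n}$.

Given $b$, the queries and the labels, the $n\times d$ matrix of revealed nonconstant coordinates is invariant under right rotations. Its law is therefore obtained from that of its Gram matrix by a fixed Markov kernel. The Gram matrix is $W+\kappa^2bb^\top$, where $W$ is Wishart with $d-1$ degrees of freedom and is independent of $b$, the queries and the labels.

For $n\le d-1$, the matrix $W$ has a density. Translation is continuous in $L^1$, so as $\kappa\to0$ the term $\kappa^2bb^\top$ can be dropped at a vanishing cost in total variation. The queries and labels have the same law under both hypotheses, by the choice of $\beta$. Hence the total variation distance between the hypotheses tends to zero, while the wrong answer still costs $(1-\beta)/2\ge c$. ∎
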